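\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks[4]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Instance Optimality of the $\ell^2$ Penalty in Coefficient-based Distribution Regression, and a One-Dimensional Exception}
\author{Claude}
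\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Coefficient-based regularization for distribution regression admits indefinite kernels and arbitrary penalties on the coefficient vector. For $m$ bags and singular values of order $\ell^{-\alpha}$, Mao, Shi and Guo obtained with the $\ell^2$ penalty a learning rate that improves with the regularity $r$ until it reaches $m^{-2\alpha/(4\alpha+1)}$ at $r=2$. We ask whether another penalty can go further. For every $\alpha>1$ we give positive semi-definite, indefinite and asymmetric kernels for which none can, at any nonzero regression function with $r\geqslant2$. The penalty may be nonconvex, may be designed with full knowledge of the distribution, and may be selected from a superpolynomial family by using the data. The same bound holds for Green kernels of high-order elliptic operators on tori of dimension at least two, at every smooth nonconstant target, as long as the coefficients obey a polynomial bound. On an interval the conclusion fails. There we construct, for every $r\geqslant 2$, a permutation-invariant penalty with the unsaturated rate $m^{-\alpha r/(2\alpha r+1)}$ on targets whose coefficient density is nondecreasing.
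\end{abstract}

\section{Introduction}\label{sec:intro}

In distribution regression (DR) the covariate is a probability measure on a compact metric space $\cX$, and it is seen only through a sample. A measure $x$ is represented by its mean embedding $\mu_x=\int k(\cdot,s)\,dx(s)$, where $k$ is a Mercer kernel on $\cX$. In a first stage, pairs $(\mu_{x_i},y_i)_{i=1}^m$ are drawn independently from a distribution $\rho$. In a second stage, each $x_i$ is replaced by the empirical measure $\hat x_i$ of a bag of $N$ points drawn from it. The task is to estimate the regression function $f_\rho$ in the $L^2$ norm $\|\cdot\|_\rho$ of the input marginal \cite{Szabo}.

Let $K$ be a continuous kernel on the embeddings, not necessarily symmetric or positive semi-definite. Mao, Shi and Guo \cite{MSG} formulate the coefficient-based scheme
\begin{equation}\label{eq:scheme}
\hat\ba\in\arg\min_{\ba\in\R^m}\Big\{\frac1m\sum_{i=1}^m\big(f_{\ba}(\mu_{\hat x_i})-y_i\big)^2+\Omega(\ba)\Big\},\qquad f_\ba=\sum_{i=1}^m a_iK(\cdot,\mu_{\hat x_i}),
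\end{equation}
for a general non-negative function $\Omega$, into which we have absorbed the regularization parameter. They count the free choice of $\Omega$ among the merits of the scheme, and they analyze $\Omega(\ba)=\lambda m\|\ba\|_2^2$. Suppose that the singular values $\sigma_\ell$ of the integral operator $L_K$ decay like $\ell^{-\alpha}$ and that $f_\rho$ has regularity $r\geqslant\frac12$. For sufficiently large bags their rate is $m^{-\alpha r/(2\alpha r+1)}$ up to $r=2$, and it stays at
\begin{equation}\label{eq:rate}
\varrho_m=m^{-\frac{2\alpha}{4\alpha+1}}
\end{equation}
for larger $r$. Kernel ridge regression (KRR) saturates already at $r=1$.

A change of penalty has thus moved the saturation level from $1$ to $2$, and it is natural to ask how far a better $\Omega$ can move it. Minimax lower bounds cannot decide this, because for $r>2$ the minimax rate is faster than $\varrho_m$. Spectral calculations cannot decide it either, because \eqref{eq:scheme} is in general nonlinear and nonconvex.

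We show for two families of kernels that $\varrho_m$ is the limit of the scheme itself. The lower bound holds separately at each target, and the penalty is allowed to know that target. Informally, the reason is that $\Omega$ sees the coefficients but not the centers to which they are attached. Displace the centers by a measure-preserving map of amplitude $\eps$ that oscillates like the $d$-th singular function. This changes $f_\ba$ by $\eps\sigma_d$ at that frequency, with side effects of order $\eps^2$, so the first effect dominates up to $\eps\approx\sigma_d$. The penalty therefore cannot prevent changes of size $\sigma_d^2$ in $d$ directions. The noise in these directions has size $\sqrt{d/m}$, and the two sizes meet at $\varrho_m$. An interval has no such displacements, and there we show that a suitable penalty does remove saturation.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} sets up the decomposition behind both lower bounds. The theorems are proved in Section \ref{sec:proofs}, and the auxiliary statements in the Appendix.

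\section{Main Results}\label{sec:main}

We work in models where the second stage causes no error, so that the lower bounds cannot be attributed to small bags.

\begin{assumption}\label{ass:model}
The inputs are Dirac masses $\delta_x$, with $x$ uniformly distributed on $\cX$. The output is $y=f_\rho(x)+\xi$. The noise $\xi$ is centered, independent of $x$, satisfies $|\xi|\leqslant1$, and has a density $p_\xi$ with $\sqrt{p_\xi}\in H^1(\R)$.
\end{assumption}

An example is $p_\xi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. We identify $\mu_{\delta_x}$ with $x$ and regard $K$ as a kernel on $\cX$. Since $\hat x_i=x_i$, everything below holds for every bag size $N\geqslant1$. As in \cite{MSG}, let $K_0$ and $K_1$ be the kernels of $(L_KL_K^*)^{1/2}$ and $(L_K^*L_K)^{1/2}$. We say that $f_\rho$ has \emph{regularity $r$} if it lies in the range of $L_{K_0}^r$ on $L^2$.

\begin{definition}\label{def:est}
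A penalty is any function $\Omega:\R^m\to[0,\infty]$ that does not depend on the sample. It may depend on $m$, $N$, $K$ and $\rho$. A penalized estimator is $f_{\hat\ba}$, where $\hat\ba$ is a measurable function of the sample that always solves \eqref{eq:scheme} with $\Omega(\hat\ba)<\infty$. Fix integers $J_m\geqslant1$ with $\log J_m=o(m^{1/(4\alpha+1)})$. The class $\mathfrak F_m$ consists of the estimators that select one of $J_m$ penalized estimators by an arbitrary measurable rule.
\end{definition}

No convexity, symmetry or continuity is required of $\Omega$. The class $\mathfrak F_m$ covers cross-validation, and even oracle tuning, over any grid of polynomial size.

Our first family of kernels compares orientations within nested cells, in the manner of pyramid kernels for bags of features \cite{GD}. Let $U=\{0,1\}^{\mathbb N}$ carry the uniform product measure, and let $\cD_j$ be its partition into $2^j$ cells according to the first $j$ digits. For $I\in\cD_j$, the Haar function $h_I$ equals $1$ and $-1$ on the two halves of $I$ and vanishes elsewhere. Let $S^3$ be the unit sphere of $\C^2$, with the real inner product $z\cdot z'=\operatorname{Re}\langle z,z'\rangle$. Given $\alpha>1$ and complex numbers $\tau_j$ with $|\tau_j|=2^{-\alpha j}$, define on $\cX=S^3\times U$
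\begin{equation}\label{eq:pyramid}
K\big((z,u),(z',u')\big)=4\,z\cdot\big(\Gamma(u,u')z'\big),\qquad
\Gamma(u,u')=1+\sum_{j\geqslant0}\tau_j2^j\sum_{I\in\cD_j}h_I(u)h_I(u').
\end{equation}
This kernel is continuous and has $\sigma_\ell\asymp\ell^{-\alpha}$. It is positive semi-definite if all $\tau_j$ are positive. It is symmetric and indefinite if they are real and one is negative, and it is asymmetric if one is not real.

\begin{theorem}\label{thm:pyramid}
Let $K$ be given by \eqref{eq:pyramid} and let Assumption \ref{ass:model} hold. For every $f_\rho\neq0$ of regularity $r\geqslant2$,
\[
\lim_{c\downarrow0}\ \limsup_{m\to\infty}\ \sup_{\hat f\in\mathfrak F_m}\ \PP\big\{\|\hat f-f_\rho\|_\rho\leqslant c\,\varrho_m\big\}=0 .
\]
If all $\tau_j$ are positive, this remains true when Definition \ref{def:est} is enlarged to penalties $\Omega(\ba,\ba^T\mathbb K\ba)$ that are nondecreasing in the second argument, where $\mathbb K$ is the kernel matrix of the sample.
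\end{theorem}

The last sentence covers KRR and its combinations with any coefficient penalty. Together with the upper bound of \cite{MSG}, the theorem shows that the $\ell^2$ penalty has the best possible order at each of these targets.

\begin{corollary}\label{cor:exact}
In the setting of Theorem \ref{thm:pyramid}, for every $f_\rho\ne0$ of regularity $r\geqslant2$,
\[
\inf_{\hat f\in\mathfrak F_m}\operatorname{median}\|\hat f-f_\rho\|_\rho\asymp m^{-\frac{2\alpha}{4\alpha+1}}\qquad(m\to\infty).
\]
This order is attained by $\Omega(\ba)=\lambda m\|\ba\|_2^2$ with a suitable $\lambda\asymp\varrho_m$.
\end{corollary}

The hypothesis space is not the obstacle. If $f_\rho=L_Kg$, the coefficients $a_i=g(x_i)/m$ have error of order at most $m^{-1/2}$ in mean square. A penalty with unrestricted access to the sample could force this choice, so some restriction of the kind in Definition \ref{def:est} is necessary.

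The second family consists of kernels of Sobolev type. Let $\cX=(\R/2\pi\mathbb Z)^q$ and $\chi_p(x)=e^{\ii p\cdot x}$ for $p\in\mathbb Z^q$. For an even integer $\beta>q$, let $\cP$ be $(-\Delta)^{\beta/2}$ plus a differential operator of lower order with real constant coefficients. Write $\cP\chi_p=\cP(p)\chi_p$, suppose that $\cP(p)\neq0$ for all $p$, and put
\begin{equation}\label{eq:green}
K(x,x')=\sum_{p\in\mathbb Z^q}\cP(p)^{-1}\chi_p(x-x').
\end{equation}
Here $\sigma_\ell\asymp\ell^{-\alpha}$ with $\alpha=\beta/q$. The choice $\cP=(1-\Delta)^{\beta/2}$ gives a periodic Mat\'ern kernel. Other lower order terms give indefinite and asymmetric kernels.

\begin{theorem}\label{thm:torus}
Let $K$ be given by \eqref{eq:green} with $q\geqslant2$ and $\beta>2q+2$, let Assumption \ref{ass:model} hold, and let
\[
0\leqslant\gamma<\gamma_*:=\frac{\beta(\beta-2q-2)}{(q+1)(4\beta+q)} .
\]
For every nonconstant $f_\rho\in C^\infty(\cX)$,
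\[
\lim_{c\downarrow0}\ \limsup_{m\to\infty}\ \sup_{f_{\hat\ba}\in\mathfrak F_m}\ \PP\big\{\|f_{\hat\ba}-f_\rho\|_\rho\leqslant c\,\varrho_m\ \text{ and }\ \|\hat\ba\|_1\leqslant m^\gamma\big\}=0 .
\]
\end{theorem}

Constants have to be excluded, since for them the coefficients $g(x_i)/m$ do not depend on the sample. The natural size of $\|\hat\ba\|_1$ is $O(1)$, so the bound $m^\gamma$ leaves a polynomial margin. For example, if $|y|\leqslant M$ and $\Omega(\ba)=\lambda m^{t-1}\|\ba\|_t^t$ with $t\geqslant1$, comparison with $\ba=0$ shows that it holds whenever $\lambda\geqslant M^2m^{-t\gamma}$.

We now turn to the corresponding kernel on an interval. Let $\cX=[0,1]$, let $l\geqslant3$, and let $K$ be the reproducing kernel of $H^l[0,1]$ with squared norm $\|f\|_2^2+\|f^{(l)}\|_2^2$. It is the Green kernel of $(-\Delta)^l+1$ with natural boundary conditions, and $\alpha=2l$. Set
\[
\cG_r(R)=\big\{g=L_K^{r-1}g_\rho:\ \|g_\rho\|_\rho\leqslant R,\ g\text{ is nondecreasing}\big\}.
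\]

\begin{theorem}\label{thm:interval}
Let $K$ be this kernel and let Assumption \ref{ass:model} hold. For $r\geqslant2$, $R>0$ and $0<\delta<1$ there are a constant $C$ and permutation-invariant penalties $\Omega_m$ with the following property. For every $m$ and every $f_\rho\in L_K\cG_r(R)$, with probability at least $1-\delta$, every solution of \eqref{eq:scheme} satisfies
\[
\|f_{\hat\ba}-f_\rho\|_\rho\leqslant C\,m^{-\frac{\alpha r}{2\alpha r+1}} .
\]
\end{theorem}

The exponent is the minimax exponent for regularity $r$ \cite{BM}, and for $r>2$ the rate is polynomially faster than $\varrho_m$. One penalty serves the whole class. Moreover, the class is large. The function $\iota(x)=x$ satisfies $L_K\iota=\iota$, and $L_K^{r-1}$ is bounded from $L^2$ to $C^1$. Hence for $R\geqslant1$ the class contains a translate $\{\iota+L_K^rg_\rho:\|g_\rho\|_\rho\leqslant R_0\}$ of a full source ball.

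\section{Related work}\label{sec:related}

Upper bounds for the $\ell^2$ penalty with indefinite kernels were proved for one-stage sampling by Sun and Wu \cite{SW} and by Guo and Shi \cite{GS}, and for DR in \cite{MSG}. Upper bounds for other coefficient penalties appear in \cite{Shi}. Later work on DR reduces the bag size needed by KRR \cite{Bachoc}. These results do not limit what a different penalty could achieve for $r>2$.

The closest lower bounds concern linear estimators with positive semi-definite kernels. Li, Zhang and Lin \cite{LZL} proved that KRR saturates. Li, Gan, Shi and Lin \cite{LGSL} determined the error curves of analytic spectral algorithms, including saturation at higher qualification, and \cite{Lu} treats large dimensions. For a positive semi-definite kernel, the $\ell^2$ scheme is the spectral algorithm with filter $t/(t^2+\lambda)$. Its saturation at $r=2$ is of the type studied in \cite{LGSL}, and we claim no novelty for it. What is new in Theorems \ref{thm:pyramid} and \ref{thm:torus} is that the same level binds all coefficient penalties, for indefinite and asymmetric kernels as well. Theorem \ref{thm:interval} shows that this does not follow from the decay of the spectrum alone.

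For nonlinear estimators, Bellec \cite{Bellec} bounds the error from below in terms of a given seminorm penalty. Celentano and Montanari \cite{CM} and Tan, Yang and Rush \cite{TYR} obtain barriers for whole classes of convex penalties in linear models, with Gaussian and right-rotationally invariant designs respectively. Our bounds use no convexity and concern one fixed distribution. No such statement can hold for penalties on a regression vector or on the function $f$, because a penalty that is finite only at the truth has zero error.

Several ideas in the proofs are borrowed. Symmetry of the design is a familiar source of lower bounds for rotation-invariant algorithms, see \cite{Warmuth}. Small local rotations with a second order cost recall the argument of Mermin and Wagner \cite{MW}. Adding two optimality inequalities so that the penalty cancels is the usual proof that proximal maps are monotone. Lemma \ref{lem:bernoulli} is a Bernoulli decomposition, in the spirit of \cite{AGKW}. The penalty in Theorem \ref{thm:interval} contains a weighted sum of sorted coefficients, as in SLOPE \cite{SLOPE}.

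We do not know whether the bound on $\|\hat\ba\|_1$ can be removed from Theorem \ref{thm:torus}. We make no claim about non-monotone densities in dimension one, and the penalty of Theorem \ref{thm:interval} is not meant to be computationally practical.

\section{Preliminary Results and Error Decomposition}\label{sec:prelim}

For vectors of length $m$ we write $\langle v,w\rangle_m=\frac1m\sum_iv_iw_i$, $\|w\|_m^2=\frac1m\sum_i|w_i|^2$ and $\|w\|_{m,1}=\frac1m\sum_i|w_i|$, and $|w|$ is the Euclidean norm. Inside these expressions a function stands for its values at the inputs. From now on $\xi=(\xi_1,\dots,\xi_m)$ is the noise vector. The inequalities of Hoeffding, Bernstein and McDiarmid are used in their standard forms \cite{BLM}.

\subsection{Preliminary Results}

The first lemma extracts from the noise a fair sign in a prescribed direction.

\begin{lemma}\label{lem:bernoulli}
There is $c_*>0$, depending only on $p_\xi$, with the following property. For every $n$ and every $\eta\in\R^n$ with $|\eta|\leqslant c_*$, the vector $(\xi_1,\dots,\xi_n)$ has the law of $\zeta+\chi t\eta$. Here $\zeta$ is a random vector, $\chi$ is uniform on $\{0,1\}$, and $t$ is uniform on $\{\pm1\}$ and independent of $(\zeta,\chi)$.
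\end{lemma}

\begin{lemma}\label{lem:cube}
Let $S\subset\{\pm1\}^n\times\{\pm1\}^n$ satisfy $\sum_{I=1}^n(s_I'-s_I)(t_I'-t_I)\leqslant n/2$ for all $(s,t),(s',t')\in S$. Then $S$ has uniform measure at most $2e^{-n/128}$.
\end{lemma}

We also use two elementary bounds. If $\mathcal W\subset\C^m$ has at most $4^d$ elements, $d\geqslant1$, and $\mathcal V\subset\R^m$ is a linear subspace, then
\begin{equation}\label{eq:width}
\E\max_{w\in\mathcal W}|\langle\xi,w\rangle_m|\leqslant C\sqrt{\frac dm}\,\max_{w\in\mathcal W}\|w\|_\infty,\qquad
\E\sup_{w\in\mathcal V,\ \|w\|_m\leqslant1}|\langle\xi,w\rangle_m|\leqslant\sqrt{\frac{\dim\mathcal V}m}.
\end{equation}
The first follows from Hoeffding's inequality and a union bound. The second follows by projecting $\xi$ onto $\mathcal V$.

\subsection{Error Decompositions and Key Results}

Draw a base design $x_1,\dots,x_m$ uniformly from $\cX$. For $s\in\{\pm1\}^d$ we will construct a measure-preserving map $T_s$ of $\cX$ and put $x_i^s=T_sx_i$. Define
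\begin{equation}\label{eq:es}
f_\ba^s=\sum_{i=1}^ma_iK(\cdot,x_i^s),\qquad e_s(\ba)=\big(f^s_\ba(x_i^s)-f_\rho(x_i^s)\big)_{i=1}^m .
\end{equation}
For the sample $(x_i^s,f_\rho(x_i^s)+\xi_i)_{i=1}^m$, the empirical risk in \eqref{eq:scheme} is $\|\xi-e_s(\ba)\|_m^2$. We keep the coefficients fixed, change the design, and decompose the new error vector as
\begin{equation}\label{eq:decomp}
e_{s'}(\ba)=e_s(\ba)+\theta\sum_{I=1}^d(s_I'-s_I)\,b_I+w,
\end{equation}
where $\theta$ is a small constant and $w$ is a remainder. In the next proposition all objects other than $s$ and $\xi$ are deterministic, and $\cA_s$ represents the coefficient vectors with small error.

\begin{proposition}\label{prop:key}
For every $B\geqslant1$ there is $\theta_0\in(0,1]$, depending only on $B$ and $p_\xi$, such that the following holds. Let $0<\theta\leqslant\theta_0$ and $\varrho=\sqrt{d/m}$. Suppose that maps $e_s:\R^m\to\R^m$, functions $\Omega_s:\R^m\to[0,\infty]$, Borel sets $\cA_s\subset\R^m$, vectors $b_1,\dots,b_d\in\R^m$ and a set $\cR\subset\R^m$ satisfy:
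\begin{enumerate}
\item[\rm(C1)] The $b_I$ have disjoint supports, $\|b_I\|_\infty\leqslant B\varrho$ and $|b_I|^2\geqslant1/B$.
\item[\rm(C2)] For all $s,s'$ and $\ba\in\cA_s$, we have $\|e_s(\ba)\|_{m,1}\leqslant B\theta^2\varrho$, and \eqref{eq:decomp} holds with $w\in\cR$.
\item[\rm(C3)] $\sup_{w\in\cR}\|w\|_\infty\leqslant B\theta^2\varrho$ and $\E\sup_{w\in\cR}|\langle\xi,w\rangle_m|\leqslant B\theta^2\varrho^2$.
\item[\rm(C4)] $\Omega_{s'}(\ba)\leqslant\Omega_s(\ba)$ whenever $\ba\in\cA_s$ and $s,s'$ differ in at least $d/32$ coordinates.
\end{enumerate}
Let $\mathcal E=\{\xi:\sup_{w\in\cR}|\langle\xi,w\rangle_m|\leqslant\theta^{3/2}\varrho^2\}$. Let $\hat\ba(s,\xi)$ be a measurable minimizer of $\|\xi-e_s(\ba)\|_m^2+\Omega_s(\ba)$ with finite value. If $s$ is uniform and independent of $\xi$, then
\[
\PP\{\xi\notin\mathcal E\}\leqslant B\sqrt\theta,\qquad \PP\{\xi\in\mathcal E,\ \hat\ba(s,\xi)\in\cA_s\}\leqslant3e^{-d/512}.
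\]
\end{proposition}

We apply the proposition conditionally on the base design, with $d\asymp m^{1/(4\alpha+1)}$, so that $\varrho\asymp\varrho_m$. Condition (C4) is trivial for a penalty as in Definition \ref{def:est}. The vectors $b_I$ will be the values $(b_I(x_i))_{i=1}^m$ of functions with disjoint supports such that
\begin{equation}\label{eq:bI}
\|b_I\|_\infty\leqslant C\varrho,\qquad m\|b_I\|_\rho^2\geqslant c>0 .
\end{equation}
By Bernstein's inequality, (C1) then holds for a suitable $B$ with probability at least $1-de^{-c'/\varrho^2}=1-o(1)$.

Since each $T_s$ preserves the measure, the sample built from a uniform $s$ has exactly the law in Assumption \ref{ass:model}. The set $\mathcal E$ does not depend on the penalty. Once the remaining conditions are verified, a union bound over the $J_m$ candidates therefore gives, uniformly over $\mathfrak F_m$,
\begin{equation}\label{eq:reduction}
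\PP\{\hat\ba\in\cA_s\}\leqslant B\sqrt\theta+3J_me^{-d/512}+o(1)=B\sqrt\theta+o(1).
\end{equation}

\section{Proof of Main Results}\label{sec:proofs}

In the proofs of the lower bounds, $\theta\in(0,1]$ is fixed and $m$ is large in terms of $\theta$. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $\theta$ or $m$. All estimates are uniform in the signs and in $\ba\in\cA_s$.

Theorem \ref{thm:pyramid} places no bound on the coefficients, so $f_\ba$ could have narrow spikes at the inputs. The following lemma controls them.

\begin{lemma}\label{lem:sampling}
In the setting of Theorem \ref{thm:pyramid} there is a random variable $\Lambda$, depending only on the design, such that $\E\Lambda^2\leqslant C$ and almost surely
\[
\|f_\ba-f_\rho\|_{m,1}\leqslant\Lambda\big(\|f_\ba-f_\rho\|_\rho+m^{-1}\big)\qquad\text{for all }\ba\in\R^m .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:pyramid}}\label{sec:proof1}

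For a $\C^2$-valued measure $\omega$ on $U$, put $A\omega=\int\Gamma(\cdot,u')\,d\omega(u')$, and let $P_j\omega$ be the function equal to $2^j\omega(I)$ on each $I\in\cD_j$. Functions are identified with densities. Then
\begin{equation}\label{eq:A}
A=P_0+\sum_{j\geqslant0}\tau_j(P_{j+1}-P_j).
\end{equation}
For $G\in L^2(U;\C^2)$ write $[G](z,u)=2z\cdot G(u)$. A uniform point of $S^3$ has covariance one quarter of the identity of $\R^4$. Hence $\|[G]\|_\rho=\|G\|_2$ and $L_K[G]=[AG]$, while $L_K$ vanishes on the orthogonal complement of these functions. Also $f_\ba=[A\nu]$ with $\nu=2\sum_ia_iz_i\delta_{u_i}$.

Since $r\geqslant2$, we can write $f_\rho=[F]$ with $F=Ag$, $g=Ag_0$ and $0\ne g_0\in L^2(U;\C^2)$. The functions $g$ and $F$ are continuous, and \eqref{eq:A} gives
\begin{equation}\label{eq:tail}
\|g-P_ng\|_2+\|F-P_nF\|_2\leqslant2|\tau_n|\,\|g_0-P_ng_0\|_2=o(|\tau_n|).
\end{equation}
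Fix a cell $I_0$ on which $|g|\geqslant c$. If all $\tau_j$ are positive, then $\int g\cdot F>0$, and we choose $I_0$ so that also $g\cdot F\geqslant c$ on it.

\medskip\noindent\emph{Step 1: the maps $T_s$.}
Let $2^n\leqslant m^{1/(4\alpha+1)}<2^{n+1}$, and index the signs by the $d\asymp2^n$ cells $I\in\cD_n$ inside $I_0$. Then $\varrho\asymp|\tau_n|^2$. Put
\[
\eps=\theta|\tau_n|,\qquad v_s=\exp\Big(\ii\eps\sum_Is_Ih_I\Big),\qquad T_s(z,u)=(v_s(u)z,u).
\]
Each $T_s$ preserves the uniform measure, and $\eps^2\asymp\theta^2\varrho$. Define
\[
\cA_s=\big\{\ba:\ \|f_\ba^s-f_\rho\|_\rho\leqslant\theta^2\varrho,\ \|e_s(\ba)\|_{m,1}\leqslant\theta^2\varrho\big\}.
\]

\noindent\emph{Step 2: the decomposition.}
Fix $s,s'$ and $\ba\in\cA_s$. Write $z_i^s=v_s(u_i)z_i$ and
\[
h=\sum_I(s_I'-s_I)h_I,\qquad v=e^{\ii\eps h},\qquad\omega=v_s\nu-g,\qquad M=\bar vAv-A .
\]
Then $f_\ba^s-f_\rho=[A\omega]$ and $v_{s'}\nu-g=v\omega+(v-1)g$. Using $(vz)\cdot G=z\cdot(\bar vG)$, we obtain
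\begin{equation}\label{eq:diff1}
e_{s'}(\ba)_i-e_s(\ba)_i=2z_i^s\cdot(M\omega)(u_i)+2z_i^s\cdot\big(\bar vA((v-1)g)\big)(u_i).
\end{equation}

The kernel of $M$ is $(\bar v(u)v(u')-1)\Gamma(u,u')$, which is $O(\eps)$. The terms of $\Gamma$ with $j\geqslant n+1$ do not contribute to it, because they vanish unless $u,u'$ lie in one cell of $\cD_{n+1}$, where $v$ is constant. So the kernel of $M$ is constant on products of cells of $\cD_{n+1}$. By \eqref{eq:A},
\begin{equation}\label{eq:low}
\|P_{n+1}\omega\|_2\leqslant\frac{\|A\omega\|_2}{|\tau_n|}\leqslant\frac{\theta^2\varrho}{|\tau_n|},\qquad\text{hence}\qquad\|M\omega\|_\infty\leqslant C\theta^3\varrho .
\end{equation}
Thus the first term of \eqref{eq:diff1} is $O(\theta^3\varrho)$. As a vector it belongs to the space
\[
\mathcal V=\big\{(z_i\cdot G(u_i))_{i=1}^m:\ G:U\to\C^2\text{ is constant on the cells of }\cD_{n+1}\big\},
\]
whose dimension is at most $2^{n+3}\leqslant Cd$.

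For the second term, note that $v-1=\ii\eps h+O(\eps^2)$ and $A(hP_ng)=\tau_nhP_ng$. Since $\Gamma$ is bounded, \eqref{eq:tail} gives $\|A(h(g-P_ng))\|_\infty=o(|\tau_n|)$. Therefore, uniformly on $U$,
\begin{equation}\label{eq:mainterm}
A((v-1)g)=\ii\eps\tau_nhP_ng+O(\theta^2\varrho).
\end{equation}
As $\bar v=1+O(\eps)$ and $z_i^s=z_i+O(\eps)$, the second term of \eqref{eq:diff1} equals
\[
\theta\sum_I(s_I'-s_I)b_I(x_i)+O(\theta^2\varrho),\qquad b_I(z,u)=2|\tau_n|\,h_I(u)\;z\cdot\big(\ii\tau_nP_ng(u)\big).
\]
The error here does not depend on $\ba$, so it takes at most $4^d$ values as $s,s'$ vary. By uniform continuity $|P_ng|\geqslant c$ on $I_0$ for large $n$. Hence $m\|b_I\|_\rho^2\asymp m2^{-n}|\tau_n|^4\asymp1$, and \eqref{eq:bI} holds. Let $\cR$ be the set of all remainders that occur. Then (C2) holds by definition, and (C3) follows by applying \eqref{eq:width} to the two parts of the remainder.

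\medskip\noindent\emph{Step 3: penalties involving the kernel matrix.}
Suppose that all $\tau_j$ are positive and that $\Omega_s(\ba)=\Omega(\ba,\ba^T\mathbb K_s\ba)$, where $\mathbb K_s$ is the kernel matrix of $(x_i^s)_i$. Write $\langle G,\omega\rangle=\int G\cdot d\omega$. Then $\ba^T\mathbb K_s\ba=\langle Av_s\nu,v_s\nu\rangle$. The form of the kernel of $M$ and \eqref{eq:low} give
\[
\ba^T(\mathbb K_{s'}-\mathbb K_s)\ba=\langle M(g+\omega),g+\omega\rangle=\langle Mg,g\rangle+O(\theta^3\varrho).
\]
Since $A$ is now self-adjoint, \eqref{eq:mainterm} gives
\begin{align*}
\langle Mg,g\rangle&=2\langle F,(v-1)g\rangle+\langle A((v-1)g),(v-1)g\rangle\\
&=2\eps\int h\,F\cdot(\ii g)-\eps^2\int h^2\,F\cdot g+o(\varrho).
\end{align*}
The function $h$ is orthogonal to $P_nF\cdot(\ii P_ng)$, so the first term is $o(\varrho)$ by \eqref{eq:tail}. If $s,s'$ differ in at least $d/32$ coordinates, then $\int h^2F\cdot g\geqslant c$. It follows that
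\[
\ba^T(\mathbb K_{s'}-\mathbb K_s)\ba\leqslant(-c\theta^2+C\theta^3+o(1))\varrho<0
\]
for small $\theta$ and large $m$. This proves (C4).

\medskip\noindent\emph{Step 4: conclusion.}
Apply Lemma \ref{lem:sampling} to the design $(x_i^s)_i$. If $\|\hat f-f_\rho\|_\rho\leqslant\theta^3\varrho$ and $\Lambda\leqslant1/(2\theta)$, then $\hat\ba\in\cA_s$ for large $m$. By \eqref{eq:reduction} and Markov's inequality,
\[
\sup_{\hat f\in\mathfrak F_m}\PP\{\|\hat f-f_\rho\|_\rho\leqslant\theta^3\varrho\}\leqslant B\sqrt\theta+C\theta^2+o(1).
\]
Since $B$ does not depend on $\theta$ and $\varrho\asymp\varrho_m$, letting $\theta\downarrow0$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:exact}}

The lower bound follows from Theorem \ref{thm:pyramid}. For the upper bound we use the following case of \cite[Corollary 1]{MSG}. Suppose that $y$ and $k$ are bounded, that $K_0$ and $K_1$ are at most $\kappa^2$ on the diagonal for some $\kappa\geqslant1$, that $\sigma_\ell\leqslant C\ell^{-\alpha}$, and that $r\geqslant2$. Suppose also that $\mu\mapsto K(\cdot,\mu)\in\mathcal H_{K_0}$ and $\mu\mapsto K(\mu,\cdot)\in\mathcal H_{K_1}$ are Lipschitz. Take $\lambda=\kappa^4\varrho_m$ and $N=m^{7\alpha/(4\alpha+1)}\log m$. Then for each $\delta>0$ and all large $m$, the $\ell^2$ scheme has error at most $C_\delta\varrho_m$ with probability at least $1-\delta$.

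By \eqref{eq:A}, we have $\sigma_\ell\asymp\ell^{-\alpha}$, and $K_0=K_1$ is the bounded kernel \eqref{eq:pyramid} with $|\tau_j|$ in place of $\tau_j$. Take $k=K_0+k'$ with any Mercer kernel $k'$, for example a characteristic one. The two Lipschitz conditions hold with constant one, because both increments have norm $\|K_0(\cdot,x)-K_0(\cdot,x')\|_{K_0}\leqslant\|\mu_{\delta_x}-\mu_{\delta_{x'}}\|_k$. Finally, under Assumption \ref{ass:model} the estimator does not depend on $N$. \qed

\subsection{Proof of Theorem \ref{thm:torus}}

The function $g=\cP f_\rho$ is smooth and nonconstant, and $f_\rho=L_Kg$. Since $\beta>q+2$, the kernel is $C^2$. We let $L_K$ act on measures and write $\langle p\rangle=1+|p|$, so that $|\cP(p)|\asymp\langle p\rangle^\beta$.

\medskip\noindent\emph{Step 1: the maps $T_s$.}
Choose $x_0$ with $\nabla g(x_0)\neq0$, and orthonormal vectors $\mathbf n_1,\mathbf n_2$ with $\mathbf n_1$ parallel to $\nabla g(x_0)$. This is where $q\geqslant2$ is used. Let $\varphi\neq0$ be smooth with compact support in the open unit ball. The field
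\[
\mathbf v=(\partial_{\mathbf n_2}\varphi)\,\mathbf n_1-(\partial_{\mathbf n_1}\varphi)\,\mathbf n_2
\]
is divergence free and has integral zero. Let $h=m^{-1/(4\beta+q)}$. In a small fixed ball around $x_0$, place $d\asymp h^{-q}=m^{1/(4\alpha+1)}$ disjoint balls $I$ of radius $h$ with centers $o_I$. Then $\varrho\asymp h^{2\beta}$. Put
\[
W_I(x)=\mathbf v\Big(\frac{x-o_I}h\Big),\qquad V_I=h^\beta(-\Delta)^{\beta/2}W_I,\qquad b_I=-h^{2\beta}\,W_I\cdot\nabla g,\qquad\eps=\theta h^\beta .
\]
If the fixed ball is small enough, then $\|W_I\cdot\nabla g\|_\rho^2\asymp h^q$, and \eqref{eq:bI} holds.

Let $T_s$ be the time-$\eps$ map of the flow of $\sum_Is_IV_I$. It preserves volume. Given $s,s'$, put $V=\sum_I(s_I'-s_I)V_I$ and $W=\sum_I(s_I'-s_I)W_I$, and let $\Phi_t$ be the flow of $V$. Since the balls are disjoint, $T_{s'}=T\circ T_s$ with $T=\Phi_\eps$. On each ball, $T$ is the rescaling by $h$ of the flow of the fixed field $(-\Delta)^{\beta/2}\mathbf v$ at time $0$ or $\pm2\eps/h$. Consequently
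\begin{equation}\label{eq:Tder}
\|D^j(T-\mathrm{id})\|_\infty\leqslant C\eps h^{-j},\qquad0\leqslant j\leqslant\beta .
\end{equation}
Write $\chi_p\circ T-\chi_p=\ii p\cdot(T-\mathrm{id})\int_0^1\chi_p\circ(\mathrm{id}+t(T-\mathrm{id}))\,dt$. As $\eps\leqslant h$, the derivatives of order $j\geqslant1$ of the phase are at most $C|p|h^{1-j}\leqslant C(|p|+h^{-1})^j$. The chain and product rules give
\begin{equation}\label{eq:chi}
\|\chi_p\circ T-\chi_p\|_\infty\leqslant C\eps\langle p\rangle,\qquad\|\chi_p\circ T-\chi_p\|_{C^\beta}\leqslant C\eps\langle p\rangle\big(\langle p\rangle^\beta+h^{-\beta}\big).
\end{equation}
Define
\[
\cA_s^0=\{\ba:\|f_\ba^s-f_\rho\|_\rho\leqslant\theta^2\varrho,\ \|\ba\|_1\leqslant m^\gamma\},\qquad\cA_s=\{\ba\in\cA_s^0:\|e_s(\ba)\|_m\leqslant2\theta^2\varrho\}.
\]

\noindent\emph{Step 2: the terms that depend on $\ba$.}
Let $\ba\in\cA_s^0$ and $\omega=\sum_ia_i\delta_{x_i^s}-g\,dx$. With $T_*$ denoting the push-forward, put
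\[
E=L_K\omega,\qquad E_1=L_K(T_*\omega-\omega),\qquad E_2=L_K\big(T_*(g\,dx)-g\,dx\big).
\]
Then $f_\ba^s-f_\rho=E$ and $f_\ba^{s'}-f_\rho=E+E_1+E_2$, so
\begin{equation}\label{eq:diff2}
e_{s'}(\ba)_i-e_s(\ba)_i=\big(E(x_i^{s'})-E(x_i^s)\big)+E_1(x_i^{s'})+E_2(x_i^{s'}).
\end{equation}
Let $p_*=h^{-\beta/(q+1)}$ and $\psi_p=\min\{1,(p_*/\langle p\rangle)^\beta\}$. Then $\sum_p\psi_p\leqslant Cp_*^q$ and $\sum_p\langle p\rangle\psi_p\leqslant Ch^{-\beta}$. Since $\varrho p_*^\beta\asymp m^{\gamma_*}$ and $\gamma<\gamma_*$, for large $m$ we have
\[
\|\omega\|_{H^{-\beta}}\leqslant C\theta^2\varrho,\qquad\|\omega\|_{TV}\leqslant\theta^2\varrho\,p_*^\beta .
\]
Combining these two bounds with \eqref{eq:chi}, we find that the Fourier coefficients satisfy
\begin{equation}\label{eq:fourier}
|\hat E(p)|\leqslant C\theta^2\varrho\,\psi_p,\qquad|\hat E_1(p)|\leqslant C\eps\theta^2\varrho\big(\langle p\rangle\psi_p+h^{-\beta}\langle p\rangle^{1-\beta}\big).
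\end{equation}
The first two terms of \eqref{eq:diff2} form the vector
\[
\sum_p\hat E(p)\big(\chi_p(x_i^{s'})-\chi_p(x_i^s)\big)_{i=1}^m+\sum_p\hat E_1(p)\big(\chi_p(x_i^{s'})\big)_{i=1}^m .
\]
By \eqref{eq:chi} and \eqref{eq:fourier}, the sup norms of the summands have deterministic bounds whose sum is at most $C\eps\theta^2\varrho h^{-\beta}=C\theta^3\varrho$. For each $p$, the vectors in parentheses take at most $4^d$ values. Applying \eqref{eq:width} for each $p$ and summing shows that these two terms satisfy both bounds in (C3).

\medskip\noindent\emph{Step 3: the main term.}
Fix $x$, and put $\phi=K(x,\cdot)$ and $H(t)=\int g\,(\phi\circ\Phi_t)$. Then $E_2(x)=H(\eps)-H(0)$. We have $\frac d{dt}(\phi\circ\Phi_t)=V\cdot\nabla(\phi\circ\Phi_t)$ and $\operatorname{div}V=0$, so
\[
H'(t)=-\int(V\cdot\nabla g)\,(\phi\circ\Phi_t),\qquad|H'(t)-H'(0)|\leqslant Ct .
\]
Thus $E_2=-\eps L_K(V\cdot\nabla g)+O(\eps^2)$ uniformly. The gradient of $L_K(V\cdot\nabla g)$ is bounded and $x_i^{s'}$ is within $C\eps$ of $x_i$. Hence
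\[
E_2(x_i^{s'})=-\eps L_K(V\cdot\nabla g)(x_i)+O(\eps^2).
\]
By the product rule, $V\cdot\nabla g=h^\beta\big(\cP(W\cdot\nabla g)+\mathcal QW\big)$ for a fixed differential operator $\mathcal Q$ of order at most $\beta-1$ with smooth coefficients. Therefore
\[
L_K(V\cdot\nabla g)=h^\beta\big(W\cdot\nabla g+L_K\mathcal QW\big).
\]
By the Mikhlin multiplier theorem and transference to the torus \cite{Grafakos}, the composition of $L_K$ with any derivative of order at most $\beta$ is bounded on $L^{2q}$. So $L_K\mathcal Q$ maps $L^{2q}$ boundedly into the Sobolev space $W^{1,2q}$, and hence compactly into $C(\cX)$. The fields $W$ are uniformly bounded, vanish outside the balls, and have integral zero on each ball. They tend weakly to zero as $h\to0$, whatever the signs. It follows that $\sup_{s,s'}\|L_K\mathcal QW\|_\infty\to0$, and
\[
E_2(x_i^{s'})=\theta\sum_I(s_I'-s_I)b_I(x_i)+O(\theta^2\varrho).
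\]
This error vector takes at most $4^d$ values, so \eqref{eq:width} applies to it. Together with Step 2, this proves (C2) and (C3).

\medskip\noindent\emph{Step 4: conclusion.}
For $\ba\in\cA_s^0$, expanding $E$ in its Fourier series and using \eqref{eq:fourier} gives
\[
\|e_s(\ba)\|_m^2\leqslant\theta^4\varrho^2(1+CZ),\qquad Z=\sum_{p\neq p'}\psi_p\psi_{p'}\Big|\frac1m\sum_{i=1}^m\chi_{p-p'}(x_i^s)\Big| .
\]
We have $\E Z\leqslant Cp_*^{2q}m^{-1/2}\leqslant Ch^{q/2}\to0$. So $\cA_s=\cA_s^0$ with probability $1-o(1)$, and \eqref{eq:reduction} yields $\PP\{\hat\ba\in\cA_s^0\}\leqslant B\sqrt\theta+o(1)$. Letting $\theta\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:interval}}

Put $\eps=m^{-\alpha r/(2\alpha r+1)}\geqslant m^{-1/2}$. In this proof the constants depend only on $l,r,R$ and $\delta$. The kernel is $C^2$, and the members of $\cG_r(R)$ are bounded by a constant $C_0$. We have $L_K\iota=\iota$ because $\langle f,\iota\rangle_K=\int f\iota$ for every $f\in H^l[0,1]$.

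An ellipsoid with semi-axes $O(\ell^{-\alpha r})$ has $\eps$-entropy $O(\eps^{-1/(\alpha r)})=O(m\eps^2)$, see \cite{CS}. So there is a finite set $\cG\subset\cG_r(R)$ with $\log|\cG|\leqslant Cm\eps^2$ such that $L_K\cG$ is an $\eps$-net of $L_K\cG_r(R)$. Let $a_{(1)}\leqslant\dots\leqslant a_{(m)}$ be the sorted entries of $\ba$, and define
\[
\Omega_m(\ba)=\begin{cases}\lambda\Big(C_0+\sum_{j=1}^m\frac jm\,a_{(j)}\Big),&\text{if some }g\in\cG\text{ has }a_{(j)}=\frac1mg(\frac jm)\text{ for all }j,\\[2pt]\infty,&\text{otherwise.}\end{cases}
\]
The parameter $\lambda$ is chosen below. This penalty is non-negative and permutation invariant. It is finite on a finite set, so minimizers exist.

Let $x_{(1)}<\dots<x_{(m)}$ be the sorted inputs and $\nu_g=\frac1m\sum_jg(\frac jm)\delta_{x_{(j)}}$. Choose $g_*\in\cG$ with $\|L_Kg_*-f_\rho\|_\rho\leqslant\eps$. With probability at least $1-\delta$, the following hold for all $g\in\cG$:
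\begin{gather}
\|L_K\nu_g-L_Kg\|_\infty+\Big|\nu_g(\iota)-\frac1m\sum_j\frac jm\,g\Big(\frac jm\Big)\Big|\leqslant C\eps,\label{eq:E1}\\
\sup_t\big|\langle\xi,\partial_tK(\cdot,t)\rangle_m\big|+\sup_t\big|\langle\iota,K(\cdot,t)\rangle_m-t\big|\leqslant C\eps,\label{eq:E2}\\
|\langle\xi,L_K(\nu_g-\nu_{g_*})\rangle_m|\leqslant C\eps\|L_K(\nu_g-\nu_{g_*})\|_m,\label{eq:E3}\\
\tfrac12\|L_Kg-f_\rho\|_\rho^2-C\eps^2\leqslant\|L_Kg-f_\rho\|_m^2\leqslant2\|L_Kg-f_\rho\|_\rho^2+C\eps^2 .\label{eq:E4}
\end{gather}
Indeed, $\max_j|x_{(j)}-j/m|\leqslant Cm^{-1/2}$ by the Dvoretzky--Kiefer--Wolfowitz inequality, and Riemann sums of functions of bounded variation have error $O(1/m)$. This gives \eqref{eq:E1}. The two functions of $t$ in \eqref{eq:E2} are averages of independent centered terms that are bounded in $H^1[0,1]$. So \eqref{eq:E2} follows from Chebyshev's inequality and the embedding $H^1\subset C$. Finally, \eqref{eq:E3} is Hoeffding's inequality given the design and \eqref{eq:E4} is Bernstein's inequality, each with a union bound over $\cG$.

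Let $\hat\ba$ be a minimizer, let $g\in\cG$ correspond to it, and put $\hat\nu=\sum_i\hat a_i\delta_{x_i}$. The measures $\hat\nu$ and $\nu_g$ have the same weights, and $\nu_g$ places the largest weights furthest to the right. Hence $D(t)=(\nu_g-\hat\nu)((t,1])\geqslant0$, and $(\nu_g-\hat\nu)(\phi)=\int_0^1\phi'D$ for $\phi\in C^1$. Put
\[
S=\int_0^1D=(\nu_g-\hat\nu)(\iota),\qquad G=L_K(\hat\nu-\nu_{g_*}).
\]
Since $D\geqslant0$, the boundedness of $\partial_tK$ and \eqref{eq:E2} give
\begin{equation}\label{eq:defect}
\|L_K(\nu_g-\hat\nu)\|_\infty\leqslant CS,\qquad|\langle\xi,L_K(\nu_g-\hat\nu)\rangle_m|\leqslant C\eps S .
\end{equation}
Let $\ba_*$ be the coefficient vector of $\nu_{g_*}$. The measure $\hat\nu-\nu_{g_*}$ has total variation at most $2C_0$, so \eqref{eq:E1} and \eqref{eq:E2} yield
\[
\Omega_m(\hat\ba)-\Omega_m(\ba_*)\geqslant\lambda\big(S+(\hat\nu-\nu_{g_*})(\iota)-C\eps\big)\geqslant\lambda\big(S-\|G\|_m-C\eps\big).
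\]
Now compare the objective values at $\hat\ba$ and $\ba_*$. By \eqref{eq:E1} and \eqref{eq:E3}--\eqref{eq:defect},
\[
\|G\|_m^2+\lambda\big(S-\|G\|_m-C\eps\big)\leqslant2\langle\xi+f_\rho-L_K\nu_{g_*},G\rangle_m\leqslant C_1\eps\,(\|G\|_m+S),
\]
where $C_1$ does not depend on $\lambda$. The choice $\lambda=2C_1\eps$ gives $\|G\|_m^2+C_1\eps S\leqslant C\eps(\|G\|_m+\eps)$, and so $\|G\|_m+S\leqslant C\eps$.

By \eqref{eq:E1} and \eqref{eq:defect} we get $\|f_{\hat\ba}-L_Kg\|_\infty\leqslant C\eps$, and then $\|L_Kg-f_\rho\|_m\leqslant C\eps$. Now \eqref{eq:E4} gives $\|L_Kg-f_\rho\|_\rho\leqslant C\eps$, and the triangle inequality finishes the proof. \qed

\section{Appendix}

We prove here the statements of Sections \ref{sec:prelim} and \ref{sec:proofs} that were left without proof.

\subsection{Proof of Proposition \ref{prop:key}}

The bound on $\PP\{\xi\notin\mathcal E\}$ is Markov's inequality. For the second bound put $c_1=c_*/\sqrt B$ and $\eta_I=c_1b_I/|b_I|^2$. By (C1),
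\[
|\eta_I|\leqslant c_*,\qquad\|\eta_I\|_\infty\leqslant c_1B^2\varrho,\qquad\langle\eta_I,b_I\rangle_m=\frac{c_1}m=\frac{c_1\varrho^2}d .
\]
Apply Lemma \ref{lem:bernoulli} independently on the supports of the $b_I$. This realizes the noise as
\[
\xi=\zeta+\sum_{I\in\mathcal I}t_I\eta_I,
\]
where $\mathcal I$ is a uniformly random subset of $\{1,\dots,d\}$ and the $t_I$ are independent fair signs, independent of $(\zeta,\mathcal I)$. By Hoeffding's inequality, $n=|\mathcal I|\geqslant d/4$ except with probability $e^{-d/8}$.

Condition on $\zeta$, on such a set $\mathcal I$, and on $(s_I)_{I\notin\mathcal I}$. The signs $(s_I,t_I)_{I\in\mathcal I}$ are still uniform. Let $S$ be the set of their values for which $\xi\in\mathcal E$ and $\hat\ba(s,\xi)\in\cA_s$. We claim that $S$ satisfies the hypothesis of Lemma \ref{lem:cube}. The proposition then follows, since $e^{-d/8}+2e^{-d/512}\leqslant3e^{-d/512}$.

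Suppose to the contrary that $(s,t),(s',t')\in S$ and $\sum_{I\in\mathcal I}(s_I'-s_I)(t_I'-t_I)>n/2$. Each summand is at most $4$, so $s$ and $s'$ differ in more than $n/8\geqslant d/32$ coordinates. Let $\xi,\xi'$ be the two noise vectors and $\ba,\ba'$ the two minimizers. Put
\[
e=e_s(\ba),\qquad e'=e_{s'}(\ba'),\qquad\eta=\xi'-\xi,\qquad b=\theta\sum_I(s_I'-s_I)b_I .
\]
Since the $b_I$ have disjoint supports,
\begin{equation}\label{eq:gain}
\langle\eta,b\rangle_m=\frac{c_1\theta\varrho^2}d\sum_{I\in\mathcal I}(s_I'-s_I)(t_I'-t_I)>\frac{c_1}8\,\theta\varrho^2 .
\end{equation}
By (C2), $e_{s'}(\ba)=e+b+w$ and $e_s(\ba')=e'-b+w'$ with $w,w'\in\cR$. Use each minimizer as a competitor in the other problem:
\begin{align*}
\|\xi-e\|_m^2+\Omega_s(\ba)&\leqslant\|\xi-e'+b-w'\|_m^2+\Omega_s(\ba'),\\
\|\xi'-e'\|_m^2+\Omega_{s'}(\ba')&\leqslant\|\xi'-e-b-w\|_m^2+\Omega_{s'}(\ba).
\end{align*}
By (C4), $\Omega_s(\ba')+\Omega_{s'}(\ba)\leqslant\Omega_{s'}(\ba')+\Omega_s(\ba)<\infty$. So the penalties can be dropped from the sum of the two inequalities. Expanding the squares gives
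\begin{align*}
\langle\eta,b\rangle_m\leqslant{}&\langle\eta,e'-e\rangle_m+\langle e,b+w\rangle_m-\langle e',b-w'\rangle_m+\tfrac12\|b+w\|_m^2+\tfrac12\|b-w'\|_m^2\\
&-\langle\xi,w'\rangle_m-\langle\xi',w\rangle_m .
\end{align*}
With constants depending only on $B$ and $c_*$, we have $\|\eta\|_\infty\leqslant C\varrho$ and $\|b\|_\infty\leqslant C\theta\varrho$. Each of $\|w\|_\infty$, $\|w'\|_\infty$, $\|e\|_{m,1}$ and $\|e'\|_{m,1}$ is at most $B\theta^2\varrho$. Hence the first line on the right is at most $C\theta^2\varrho^2$. The second line is at most $2\theta^{3/2}\varrho^2$, because $\xi,\xi'\in\mathcal E$. This contradicts \eqref{eq:gain} when $\theta_0$ is small enough. \qed

\subsection{Proof of Lemma \ref{lem:bernoulli}}

Let $p_n$ be the density of $(\xi_1,\dots,\xi_n)$ and $p_\pm=p_n(\cdot\pm\eta)$. The partial derivatives of $\sqrt{p_n}$ are orthogonal in $L^2$, because $\int\sqrt{p_\xi}\,(\sqrt{p_\xi})'=0$. Therefore
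\[
\tfrac12\|p_+-p_-\|_1\leqslant\|\sqrt{p_+}-\sqrt{p_-}\|_2\leqslant2\|\eta\cdot\nabla\sqrt{p_n}\|_2=2|\eta|\,\|(\sqrt{p_\xi})'\|_2 .
\]
With $c_*=1/(4\|(\sqrt{p_\xi})'\|_2)$ we get $\int\min\{p_+,p_-\}\geqslant\frac12$. Let $q_1$ be the multiple of $\min\{p_+,p_-\}$ with integral $\frac12$. Both $q_1(\cdot-\eta)$ and $q_1(\cdot+\eta)$ are at most $p_n$. Hence
\[
p_n=\tfrac12q_1(\cdot-\eta)+\tfrac12q_1(\cdot+\eta)+q_0,\qquad q_0\geqslant0,\quad\int q_0=\tfrac12 .
\]
It remains to draw $\chi$ uniformly from $\{0,1\}$ and then $\zeta$ from the density $2q_\chi$. \qed

\subsection{Proof of Lemma \ref{lem:cube}}

Regard $(s,t)$ as a word of $n$ letters $(s_I,t_I)$, and let $H(s,t)$ be its Hamming distance to $S$. Let $S_0$ consist of the points of $S$ with $s_I=t_I$ for at least $n/4$ indices. By Hoeffding's inequality, $\PP(S\setminus S_0)\leqslant e^{-n/8}$.

Fix $(s,t)\in S_0$ and consider $Q(s',t')=\sum_I(s_I'-s_I)(t_I'-t_I)$. We have $Q\leqslant n/2$ on $S$, whereas $Q(-t,-s)=\sum_I(s_I+t_I)^2\geqslant n$. Changing one letter changes $Q$ by at most $4$, so $H(-t,-s)\geqslant n/8$. The map $(s,t)\mapsto(-t,-s)$ is a bijection, and hence $\PP(S_0)\leqslant\PP\{H\geqslant n/8\}$. Also $\PP(S_0)\leqslant\PP\{H=0\}$. One of these two events forces $H$ to deviate from its mean by at least $n/16$ in a fixed direction. McDiarmid's inequality gives $\PP(S_0)\leqslant e^{-n/128}$. \qed

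\subsection{Proof of Lemma \ref{lem:sampling}}

We use the notation of Section \ref{sec:proof1}. Choose $l_0$ with $m\leqslant2^{l_0}<2m$. Then
\[
\|F-P_{l_0}F\|_\infty\leqslant\sum_{j\geqslant l_0}|\tau_j|^22^{j/2}\|g_0\|_2\leqslant\frac Cm .
\]
It therefore suffices to prove $\frac1m\sum_i|G(u_i)|\leqslant\Lambda_0\|G\|_2$ for all functions $G=A\nu-P_{l_0}F$, with $\E\Lambda_0^2\leqslant C$.

Let $l_i$ be the least $l\geqslant l_0$ such that the cell of $\cD_l$ containing $u_i$ contains at most two of $u_1,\dots,u_m$, and call this cell $B_i$. By minimality, any two of these cells are equal or disjoint, and each occurs for at most two indices. For $l\geqslant l_0$ we have $\PP\{l_i>l\}\leqslant m^24^{-l}$. Hence
\[
\E\,2^{l_i}\leqslant2^{l_0}+\sum_{l\geqslant l_0}m^22^{-l}\leqslant4m .
\]
If $B_i$ contains a second point $u_{i'}$, let $1/\kappa_i$ be the sine of the angle between $z_i$ and $z_{i'}$. Otherwise let $\kappa_i=1$. The angle between two independent uniform points of $S^3$ has density $\frac2\pi\sin^2$ on $[0,\pi]$. So $\E[\kappa_i^2\mid u_1,\dots,u_m]\leqslant2$.

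Fix $i$ and write $B=B_i$, $l=l_i$. By \eqref{eq:A},
\[
G=P_lG+\sum_{j\geqslant l}\tau_j(P_{j+1}-P_j)\nu,
\]
and the terms are orthogonal in $L^2(B)$. On $B$ we have $|(P_{j+1}-P_j)\nu|\leqslant2^j|\nu|(B)$, where $|\nu|$ is the total variation measure. Since $\alpha>1$, it follows that
\[
|G(u_i)|\leqslant2^{l/2}\|G\|_{L^2(B)}+C|\tau_l|2^l|\nu|(B).
\]
The term with $j=l$ has constant modulus $|\tau_l|2^l|\nu(h_B)|$ on $B$. Moreover $|\nu(h_B)|\geqslant|\nu|(B)/(2\kappa_i)$, because $|a_iz_i\pm a_{i'}z_{i'}|\geqslant\max\{|a_i|,|a_{i'}|\}/\kappa_i$. Orthogonality now gives $|\tau_l|2^l|\nu|(B)\leqslant2\kappa_i2^{l/2}\|G\|_{L^2(B)}$, and so
\[
|G(u_i)|\leqslant C\kappa_i2^{l_i/2}\|G\|_{L^2(B_i)} .
\]
Since $\sum_i\|G\|_{L^2(B_i)}^2\leqslant2\|G\|_2^2$, the Cauchy--Schwarz inequality proves the required bound with
\[
\Lambda_0^2=\frac C{m^2}\sum_{i=1}^m\kappa_i^22^{l_i},\qquad\E\Lambda_0^2\leqslant8C .
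\]
This completes the proof. \qed

\end{document}
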